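\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Int}{\operatorname{int}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Certified Lyapunov Functions for Attractors of Smooth Flows via the Power Function of Koopman Collocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We apply symmetric kernel collocation to the homogeneous Koopman eigenvalue equation $\nabla u\cdot f+cu=0$ on a compact set $K\subset\R^d$, and show that its squared power function is itself a Lyapunov function outside an explicit sublevel set. This set contains the attractor relative to $K$, and the certificate involves no norm of an unknown solution. For every smooth vector field the set converges to the attractor, provided $c$ exceeds a multiple of the fastest contraction rate $\chi$ on the attractor. We need $c>r\chi$ for Sobolev kernels of order $r>d/2+1$ on Lipschitz domains, and $c>d\chi/2$ for the Gaussian kernel with regularization and greedy points. For polynomial systems on boxes, a closed formula converges when $c>d\chi/2$. The attractor may be unknown, nonhyperbolic or chaotic, and a change of time gives inner approximations of basins of attraction. We obtain rates when the attractor is interior to $K$. When it is a hyperbolic equilibrium or periodic orbit, and $c$ avoids a countable set, the Sobolev threshold is sharp to leading order in $r$, and for analytic systems the Gaussian and polynomial rates are sharp to leading order in $1/c$.
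\end{abstract}

\section{Introduction}

The long-term behavior of a dissipative system takes place on its attractors. A basic computational task is to locate these sets and their basins with a guarantee, which simulation alone does not provide.

Lyapunov functions supply such guarantees. For an equilibrium they can be computed by sums of squares, by continuous piecewise affine (CPA) functions, or by radial basis functions; see the review~\cite{GH15}. For an attractor whose location is unknown there are convergent methods based on subdivision~\cite{DH97}, which require the images of boxes under the flow. For polynomial systems there are also hierarchies of semidefinite programs~\cite{Gol20,JP23,SK21}.

The Koopman operator offers a linear route to the same goal. An eigenfunction with a negative eigenvalue decays along trajectories and vanishes on the attractor~\cite{MM16}. Approximate eigenfunctions~\cite{DVT22} and supereigenfunctions~\cite{Vai26} still yield invariant sets. Building on~\cite{Lee25}, Giesl, Hafstein, Hamzi, Lee, Owhadi, Santin and Vaidya~\cite{source} compute the principal eigenfunctions by kernel collocation, combine them in a quadratic form, and check the result by the CPA method. Their construction needs a hyperbolic equilibrium with real eigenvalues. It also needs the eigenfunctions to exist on the chosen domain, with nonlinear parts in the native space of the kernel, and the norms of these unknown functions enter the error bounds. The related kernel constructions in~\cite{BM26,Tang26,TY26} are likewise built around a known equilibrium.

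Every collocation problem in a reproducing kernel Hilbert space (RKHS) has a power function, whose square is the posterior variance of the corresponding Gaussian process. In stability analysis, posterior variances have served as error bars for a Lyapunov function obtained by other means~\cite{Ber16}. Two finite-dimensional relatives are the Christoffel function, which locates the support of a measure~\cite{LPP22}, and the residual Gram matrix of~\cite{CT24}, which locates Koopman spectra.

This paper shows that the variance can be used as the Lyapunov function. Fix $c>0$ and condition a Gaussian process on $\nabla u\cdot f+cu=0$ at finitely many points of a compact set $K$, with no right-hand side and no boundary condition. A point of the attractor has an infinite past in $K$, so every bounded solution vanishes there. Any other point lies on a trajectory that entered $K$ at some time. No value was prescribed at the entrance, and this uncertainty decays like $e^{-ct}$ along the trajectory. The variance therefore decreases along the flow and is small only near the attractor.

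To make this precise, Theorem~\ref{th:cert} shows that the variance $V$ always satisfies $\dot V\le-cV$ in $K$ outside an explicit sublevel set $S$, and that $S$ contains the attractor. Our main results, Theorems~\ref{th:sob} and~\ref{th:gauss}, show that $S$ converges to the attractor in the following settings. Here $f$ is any smooth vector field and $\chi$ is the fastest contraction rate on the attractor.
\begin{center}
\begin{tabular}{llll}
\hline
Kernel & Points & Restrictions & Condition\\
\hline
Sobolev, order $r>d/2+1$ & fill distance $\to0$ & $K$ Lipschitz & $c>r\chi$\\
Gaussian, regularized & greedy & none & $c>d\chi/2$\\
polynomial & Chebyshev grids & $f$ polynomial, $K$ boxes & $c>d\chi/2$\\
\hline
\end{tabular}
\end{center}
Since $\chi\le\max_K\|Df\|$, a suitable $c$ can be chosen in advance. Theorem~\ref{th:opt} shows that the appearance of $\chi$ is not an artifact of the proofs. To our knowledge, the power function has not previously been used as a Lyapunov function.

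Section~2 introduces attractors and Lyapunov functions, and Section~3 proves existence and stability results for Koopman eigenfunctions. Section~4 derives the certificate, and Section~5 proves convergence and optimality. Section~6 treats trapping regions, equilibria, basins and isolating blocks. Examples and conclusions follow in Sections~7 and~8.

\section{Background on Lyapunov functions and attractors}

We study the system
\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad f\in C^\infty(\R^d,\R^d),
\end{equation}
on a nonempty compact set $K$. Only trajectory segments in $K$ matter. We may therefore multiply $f$ by a cutoff equal to one near $K$ and assume that $f$ has compact support. The flow $s_t$ is then defined for all $t\in\R$. We write $\dot u=\nabla u\cdot f$. Constants $C$ may change from line to line, and never depend on the discretization.

\begin{definition}[Relative attractor, after~\cite{DH97}]
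The \emph{age} of $x\in K$ is
\[
\tau(x)=\sup\{T\ge0:\ s_{-t}(x)\in K\text{ for all }0\le t\le T\}.
\]
The compact sets $A_T=\{x\in K:\tau(x)\ge T\}$ decrease to the \emph{attractor relative to $K$}, which is $A=\{x\in K:\tau(x)=\infty\}$. We call $K$ \emph{regular} if $A$ does not meet the closure of $\{\tau=0\}$.
\end{definition}

Since $\{\tau=0\}\subset\partial K$, the set $K$ is regular whenever $A\subset\Int K$. If $K$ is forward invariant, then $A_T=s_T(K)$. If $\Lambda$ is a compact, invariant, asymptotically stable set, and $K$ is a compact neighborhood of $\Lambda$ inside its basin, then $\Lambda$ attracts $K$ uniformly and hence $A=\Lambda$.

The \emph{fastest contraction rate} on $A$ is
\begin{equation}\label{eq:chi}
\chi=\limsup_{t\to\infty}\frac1t\log\max\Big\{1,\ \sup_{x\in A}\|Ds_{-t}(x)\|\Big\}.
\end{equation}
Gronwall's inequality gives $0\le\chi\le\max_K\|Df\|$. If $A$ is a stable equilibrium whose Jacobian has eigenvalues $\lambda_i$, then $\chi=\max_i|\operatorname{Re}\lambda_i|$. We read $1/\chi$ as $\infty$ when $\chi=0$.

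\begin{definition}[Lyapunov function]
A nonnegative $C^1$ function $W$ is a \emph{strict Lyapunov function for $M\subset K$ on $K$} if $K\cap\{W=0\}=M$ and $\dot W<0$ on $K\setminus M$.
\end{definition}

We will compute sets $S$ with $A\subset S\subset K$. We write $S\to A$ if every neighborhood of $A$ eventually contains $S$. Attraction may be arbitrarily slow, so we measure accuracy by the \emph{horizon}
\[
T_S=\inf_{x\in S}\tau(x),\qquad\text{for which}\qquad A\subset S\subset A_{T_S}.
\]
For forward invariant $K$, this says that $S$ is at least as tight as the image of $K$ after time $T_S$. When the attraction is exponential, a horizon that is logarithmic in the resolution gives an algebraic rate in the Hausdorff distance.

\section{The Koopman operator and its eigenfunctions}

The Koopman operators $u\mapsto u\circ s_t$ have the generator $u\mapsto\dot u$. For a fixed $c>0$ we put
\[
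\cD u=\nabla u\cdot f+cu,
\]
and call $u\in C^1$ an \emph{eigenfunction on $K$} if $\cD u=0$ on $K$. For every $C^1$ function, scalar or vector valued,
\begin{equation}\label{eq:duhamel}
u(s_t(x))=e^{-ct}u(x)+\int_0^te^{-c(t-\xi)}\cD u(s_\xi(x))\,d\xi .
\end{equation}

\begin{remark}[Nonuniqueness]
For the system $\dot x_1=-2x_1$, $\dot x_2=-3(x_2-x_1^2)$ of~\cite{source} and $c=3$, the $C^1$ function $h=|x_1|^{3/2}$ satisfies $\cD h=0$, $h(0)=0$ and $\nabla h(0)=0$. Thus the stability bound in~\cite[Theorem~2]{source} fails as an estimate for general $h$, and by $C^1$ approximation it also fails for smooth $h$. We do not use that bound. Our method relies on the existence of such additional eigenfunctions.
\end{remark}

\subsection{Existence of eigenfunctions that vanish on the attractor}

Schlosser and Korda~\cite[proof of Theorem~2]{SK21} used a resolvent integral to construct a $C^1$ eigenfunction that vanishes exactly on $A$, for $c$ larger than the Lipschitz constant of $f$. We insert an absorbing factor, a standard device for open systems, so that the regularity depends only on $\chi$.

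\begin{theorem}[Existence]\label{th:exist}
Let $c>0$, $\kappa>\chi$, and let $m\ge1$ be an integer. There are a continuous function $\varphi:\R^d\to[0,1]$, smooth functions $\varphi_T$ for $T\ge0$, and a constant $C$ such that:
\begin{enumerate}[(i)]
\item $K\cap\{\varphi=0\}=A$. If $K$ is regular, then $\varphi\ge C^{-1}e^{-c\tau}$ on $K$.
\item $|\varphi-\varphi_T|+|\cD\varphi_T|\le Ce^{-cT}$ on $K$. If $m\kappa>c$, then $\|\varphi_T\|_{C^m(\R^d)}\le Ce^{(m\kappa-c)T}$.
\item If $d/2+1<r\le m$ and $c>r\kappa$, then $\varphi\in H^r_{\rm loc}(\R^d)$ and $\cD\varphi=0$ on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a smooth $b\ge0$ that has zero set $K$ and equals one outside a ball. For $\beta>0$ define
\[
w_t(x)=\exp\Big(-\beta\int_0^tb(s_{-\xi}(x))\,d\xi\Big),\qquad \cT_tv=w_t\cdot(v\circ s_{-t}).
\]
For $t>0$ we have $w_t(x)=1$ exactly when $x\in A_t$. The operators $\cT_t$ form a semigroup on the space $C^m_b$ of functions with $m$ bounded continuous derivatives, and their norms are bounded on bounded time intervals.

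\textbf{Part 1 (Growth of the semigroup).} We claim that for large $\beta$,
\begin{equation}\label{eq:growth}
\|\cT_t\|_{C^m_b\to C^m_b}\le Ce^{m\kappa t},\qquad t\ge0 .
\end{equation}
Fix $\chi<\kappa''<\kappa'<\kappa$. By~\eqref{eq:chi} there is $t_1>0$ with $\|Ds_{-t_1}\|<e^{\kappa''t_1}$ on $A$. By compactness the same holds on $A_{t_2}$ for some $t_2$. If $x\in A_t$, then $s_{-\xi}(x)\in A_{t_2}$ for $0\le\xi\le t-t_2$. The chain rule therefore gives $\|Ds_{-t}\|\le Ce^{\kappa''t}$ on $A_t$. Hence there is $t_0>0$ such that $\|Ds_{-t_0}\|<e^{\kappa't_0}$ on $A_{t_0}$.

The set $\{x\in\R^d:\|Ds_{-t_0}(x)\|\ge e^{\kappa't_0}\}$ is compact and disjoint from $A_{t_0}$. On this set $w_{t_0}\to0$ uniformly as $\beta\to\infty$. We can thus fix $\beta$ so that
\[
w_{t_0}\max\{1,\|Ds_{-t_0}\|\}^m\le e^{m\kappa't_0}\quad\text{on }\R^d .
\]
Let $|v|_j$ be the supremum of the norm of the $j$-linear form $D^jv$. The product and chain rules give
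\[
|\cT_{t_0}v|_j\le e^{m\kappa't_0}|v|_j+C\sum_{i<j}|v|_i,\qquad 0\le j\le m .
\]
In the equivalent norm $\sum_j\delta^j|v|_j$ with $\delta\le1$, the operator $\cT_{t_0}$ has norm at most $e^{m\kappa't_0}+Cm\delta$. For small $\delta$ this is below $e^{m\kappa t_0}$, which proves~\eqref{eq:growth}.

\textbf{Part 2 (The eigenfunction).} Put
\[
\varphi_T=\int_0^Te^{-ct}\cT_t(\beta b)\,dt=\int_0^Te^{-ct}(-\partial_tw_t)\,dt,\qquad\varphi=\varphi_\infty .
\]
Since $w_t$ decreases from $1$ and stays positive, we have $0\le\varphi-\varphi_T\le e^{-cT}$ and $\varphi\ge e^{-cT}(1-w_T)$. So $\varphi$ is continuous, takes values in $[0,1]$, and has zero set $A$.

Let $K$ be regular. The closure of $\{\tau=0\}$ is then disjoint from some $A_{t_3}$ with $t_3>0$, so $w_{t_3}\le\vartheta<1$ on it. For $x\in K\setminus A$, the point $y=s_{-\tau(x)}(x)$ has age zero, and $w_{\tau(x)+t_3}(x)=w_{t_3}(y)$. Hence $\varphi(x)\ge(1-\vartheta)e^{-c(\tau(x)+t_3)}$. This proves (i).

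For smooth $v$, the semigroup property gives $\partial_t\cT_tv=-(f\cdot\nabla+\beta b)\cT_tv$. Consequently
\[
(\cD+\beta b)\varphi_T=\beta b-e^{-cT}\cT_T(\beta b).
\]
On $K$ we have $b=0$, so $|\cD\varphi_T|\le\beta\|b\|_\infty e^{-cT}$ there. Integrating~\eqref{eq:growth} gives the rest of (ii).

For (iii), let $\zeta$ be a smooth cutoff. The function $\zeta\cT_t(\beta b)$ is bounded in $L^2$ and is $O(e^{m\kappa t})$ in $H^m$. By interpolation it is $O(e^{r\kappa t})$ in $H^r$. Thus $\zeta\varphi_T\to\zeta\varphi$ in $H^r\subset C^1$, and $\cD\varphi=0$ on $K$ by (ii).
\end{proof}

\subsection{A stability bound along strong stable manifolds}

The next result goes in the opposite direction and is needed only for optimality. It is an inhomogeneous form, for any ergodic measure, of the Sternberg-type uniqueness argument used for equilibria and periodic orbits in~\cite{KR21}.

We use the following consequence of the multiplicative ergodic theorem~\cite{BP07}. Let $\mu$ be an ergodic invariant probability measure and $B$ a bounded continuous matrix function. The equation $\dot q=-B(s_t(p))q$ has the same finitely many Lyapunov exponents for all $p$ in a set of full measure, and the following holds for these $p$. If $c$ is not an exponent, then $\dot q=-(B(s_t(p))+c)q$ has no nonzero solution of subexponential growth on $\R$. Moreover it has a Green's function with
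\begin{equation}\label{eq:green}
\|\mathcal G(t,\xi)\|\le C_\epsilon\, e^{\epsilon|\xi|-\delta|t-\xi|}\qquad\text{for some }\delta>0\text{ and every }\epsilon>0 .
\end{equation}

\begin{theorem}[Stability]\label{th:stab}
Let $\mu$ be an ergodic invariant probability measure, and let $K_0\subset\Int K$ be a compact neighborhood of its support. There are a countable set $\Sigma\subset\R$ and a set $\Gamma$ of full measure with the following property. Suppose that $p\in\Gamma$, $a>0$, and that $x$ satisfies
\begin{equation}\label{eq:ss}
s_t(x)\in K\ \text{ for }t\ge0,\qquad\limsup_{t\to\infty}\frac1t\log|s_t(x)-s_t(p)|\le-a .
\end{equation}
If $c\notin\Sigma$ and $m>c/a$ is an integer, then there is $C$ such that
\[
|u(x)|\le C\big(\|\cD u\|_{C^0(K)}+\|\cD u\|_{C^m(K_0)}\big)
\]
for all $u\in C^m(\R^d)$ with $\cD u\in C^m(\Int K)$.
\end{theorem}

\begin{proof}
For $p\in\operatorname{supp}\mu$ write $p_t=s_t(p)$ and
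\[
g_t(y)=f(p_t+y)-f(p_t),\qquad U(t,y)=u(p_t+y),\qquad R(t,y)=\cD u(p_t+y).
\]
Then $(\partial_t+g_t\cdot\nabla_y+c)U=R$. Let $J$ denote the Taylor polynomial of degree $m-1$ in $y$ at $y=0$, and put $q_t=JU(t,\cdot)$. Since $g_t(0)=0$, we have $J(g_t\cdot\nabla U)=J(g_t\cdot\nabla q_t)=:B(p_t)q_t$. This gives the finite-dimensional equation
\[
\dot q_t=-(B(p_t)+c)q_t+JR(t,\cdot).
\]
The matrix function $B$ depends only on $f$ and $m$. Let $\Sigma$ be the union over $m$ of its Lyapunov exponents, and let $\Gamma\subset\operatorname{supp}\mu$ be the intersection of the corresponding sets of full measure.

Put $M=\|\cD u\|_{C^m(K_0)}$. The function $q_t$ is bounded on $\R$, so it equals $\int\mathcal G(t,\xi)JR(\xi,\cdot)\,d\xi$. By~\eqref{eq:green}, $|q_t|\le C_\epsilon e^{\epsilon|t|}M$.

The remainder $v=U-q_t$ satisfies
\[
(\partial_t+g_t\cdot\nabla_y+c)v=(I-J)R-(I-J)(g_t\cdot\nabla q_t).
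\]
Let $y_t=s_t(x)-p_t$, so that $\dot y_t=g_t(y_t)$. Choose $t_1\ge0$ such that the segment from $p_t$ to $s_t(x)$ lies in $K_0$ for all $t\ge t_1$. Taylor's theorem gives
\[
\Big|\frac d{dt}\big(e^{ct}v(t,y_t)\big)\Big|\le C_\epsilon\, e^{(c+\epsilon)t}|y_t|^mM,\qquad t\ge t_1 .
\]
Because $ma>c$, the right-hand side is integrable for small $\epsilon$. For the same reason $e^{ct}v(t,y_t)=O(e^{ct}|y_t|^m)$ tends to zero. Hence $|v(t_1,y_{t_1})|\le CM$, and so $|u(s_{t_1}(x))|\le CM$. Formula~\eqref{eq:duhamel} on $[0,t_1]$ completes the proof.
\end{proof}

We call $a$ an \emph{exposed rate} if~\eqref{eq:ss} holds for some such $\mu$, some $p\in\Gamma$ and some $x\notin A$. If $A\subset\Int K$ is a hyperbolic attracting equilibrium or periodic orbit, then $\chi$ is an exposed rate, by the strong stable manifold theorem.

\begin{remark}[Principal eigenfunctions]
At an equilibrium, $B$ is block triangular with respect to the degree, and $\Sigma$ consists of the numbers $-\operatorname{Re}\sum_i\alpha_i\lambda_i$ with $\alpha\in\mathbb N_0^d$. The values $c=-\lambda_i$ used in~\cite{source} belong to this exceptional set.
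\end{remark}

\section{Kernels and kernel-based symmetric collocation}

Let $\cH$ be an RKHS on $\R^d$ with kernel $k$, such that $x\mapsto k_x=k(x,\cdot)$ is a $C^1$ map into $\cH$. This holds for Gaussian and polynomial kernels, and for $\cH=H^r(\R^d)$ with $r>d/2+1$. We refer to~\cite{Wen05} for background.

\subsection{The power function}

Given collocation points $Z=(z_1,\dots,z_n)$ in $K$, define
\[
\mathbf k(x)=\big(\cD_yk(x,z_j)\big)_{j},\qquad G=\big(\cD_x\cD_yk(z_i,z_j)\big)_{i,j},
\]
where a subscript indicates the variable on which $\cD$ acts. For a regularization parameter $\eta\ge0$, our Lyapunov function is
\begin{equation}\label{eq:V}
V(x)=k(x,x)-\mathbf k(x)^\top(G+\eta I)^\dagger\,\mathbf k(x).
\end{equation}
It depends on $f$ only through the values $f(z_j)$. Its square root $P=\sqrt V$ is the power function of point evaluation. The power function $Q\ge0$ of the residual is given by
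\begin{equation}\label{eq:Q}
Q(x)^2=\cD_x\cD_yk(x,x)-\cD\mathbf k(x)^\top(G+\eta I)^\dagger\,\cD\mathbf k(x).
\end{equation}

Let $Lu=(\cD u(z_j))_j$, so that $G=LL^*$, and put $\Pi=I-L^*(G+\eta I)^\dagger L$. For $\eta=0$ this is the orthogonal projection onto $\ker L$. For $\eta>0$ it equals $(I+\eta^{-1}L^*L)^{-1}$. With $\Phi(x)=\Pi^{1/2}k_x$ we have
\begin{equation}\label{eq:Phi}
P=\|\Phi\|_\cH,\qquad Q=\|\cD\Phi\|_\cH .
\end{equation}
In an orthonormal basis, $V$ is thus a sum of squares of approximate eigenfunctions, and $Q^2$ is the sum of their squared residuals.

Define
\[
\|u\|_Z^2=\|u\|_\cH^2+\eta^{-1}|Lu|^2,
\]
where for $\eta=0$ the last term is $0$ if $Lu=0$ and $\infty$ otherwise. The operator $\Pi^{1/2}$ maps the unit ball of $\cH$ onto $\{\|u\|_Z\le1\}$. Therefore
\begin{equation}\label{eq:var}
P(x)=\max_{\|u\|_Z\le1}|u(x)|,\qquad Q(x)=\max_{\|u\|_Z\le1}|\cD u(x)| .
\end{equation}

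\subsection{The certificate}

We call $\eps>0$ \emph{admissible} if $Q\le\eps$ on $K$, and we set
\begin{equation}\label{eq:S}
v_0=(2\eps/c)^2,\qquad S=\{x\in K:\ V(x)\le v_0\}.
\end{equation}
The passage from a residual bound to a decrease condition is classical; compare~\cite{DVT22}. Here the residual is the explicit function~\eqref{eq:Q}.

\begin{theorem}[Certificate]\label{th:cert}
For all $c>0$, $Z$, $\eta$ and admissible $\eps$:
\begin{enumerate}[(i)]
\item $|\dot V+2cV|\le2\eps\sqrt V$ on $K$. In particular $\dot V\le-cV$ on $K\cap\{V\ge v_0\}$, and $(V-v_0)_+^2$ is a strict Lyapunov function for $S$ on $K$.
\item Along every trajectory segment in $K$ we have $|P(s_t(x))-e^{-ct}P(x)|\le\eps/c$. Consequently $P\le e^{-c\tau}\max_KP+\eps/c$ on $K$, and $A\subset S$.
\item $|u(x)|\le(2\eps/c)\|u\|_Z$ for all $x\in S$ and $u\in\cH$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:Phi} we have $\dot V+2cV=2\langle\Phi,\cD\Phi\rangle_\cH$, and the Cauchy--Schwarz inequality gives (i). Formula~\eqref{eq:duhamel} applied to $\Phi$ gives the first inequality in (ii). The second follows by starting at $s_{-t}(x)$ and letting $t\to\tau(x)$. Part (iii) follows from~\eqref{eq:var}.
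\end{proof}

The theorem is of no use if $S=K$. By (iii), however, a single function with a small residual forces $S$ to be small, and that function never has to be computed.

\section{Constructing Lyapunov functions from the power function}

\subsection{Sobolev kernels}

In this subsection $K$ is the closure of a bounded open set with Lipschitz boundary, $\eta=0$, and $\cH=H^r(\R^d)$ with an equivalent norm, where $r>d/2+1$. Mat\'ern and Wendland kernels of sufficient order are examples. Let $\rho=\max_{x\in K}\min_j|x-z_j|$ be the fill distance. We use the sampling inequality~\cite{ALT07}: there are $C$ and $\rho_0>0$ such that, for $\rho\le\rho_0$,
\begin{equation}\label{eq:samp}
\|v\|_{C^0(K)}\le C\rho^{\,r-1-d/2}\|v\|_{H^{r-1}(\Int K)}\qquad\text{whenever }v|_Z=0 .
\end{equation}
Let $\mathcal E\subset\cH$ be the closed subspace of eigenfunctions on $K$. Let $\Pi_\infty$ be the orthogonal projection onto $\mathcal E$, and put $V_\infty(x)=\|\Pi_\infty k_x\|_\cH^2$. This is the sum of the squares of any orthonormal basis of $\mathcal E$.

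\begin{theorem}[Sobolev kernels]\label{th:sob}
There is $C_0$, depending only on $k$ and $K$, such that
\[
\eps=C_0\big(c+\|f\|_{C^{\lceil r\rceil}(K)}\big)\rho^{\,r-1-d/2}
\]
is admissible for $\rho\le\rho_0$. As $\rho\to0$ we have $V\to V_\infty$ in $C^1(K)$, and $\dot V_\infty=-2cV_\infty$ on $K$.

If $c>r\chi$, then $V_\infty$ is a strict Lyapunov function for $A$ on $K$, and $S\to A$. If in addition $K$ is regular, then
\[
C^{-1}e^{-c\tau}\le P\le Ce^{-c\tau}+\eps/c\ \text{ on }K,\qquad T_S\ge\frac{r-1-d/2}{c}\log\frac1\rho-C .
\]
\end{theorem}

\begin{proof}
If $\|u\|_Z\le1$, then $\cD u$ vanishes on $Z$, and its $H^{r-1}(\Int K)$ norm is at most $C(c+\|f\|_{C^{\lceil r\rceil}(K)})$. Admissibility follows from~\eqref{eq:var} and~\eqref{eq:samp}.

Next we show that $\Pi\to\Pi_\infty$ strongly. Both are the identity on $\mathcal E$. If $v\perp\mathcal E$, then $|\cD\Pi v|\le\eps\|v\|_\cH$ on $K$, so every weak limit point of $\Pi v$ lies in $\mathcal E$. Hence $\|\Pi v\|_\cH^2=\langle\Pi v,v\rangle_\cH\to0$. Strong convergence of projections is uniform on the compact sets $\{k_x:x\in K\}$ and $\{\partial_{x_i}k_x:x\in K\}$. Thus $V\to V_\infty$ in $C^1(K)$, and Theorem~\ref{th:cert} gives $\dot V_\infty=-2cV_\infty$ on $K$ and $V_\infty=0$ on $A$.

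Now let $c>r\chi$. Apply Theorem~\ref{th:exist} with $m=\lceil r\rceil$ and $\chi<\kappa<c/r$. For a cutoff $\zeta$ equal to one near $K$ we get $\zeta\varphi\in\mathcal E$, so $\|\zeta\varphi\|_Z=\|\zeta\varphi\|_\cH$ for every $Z$. By~\eqref{eq:var}, $\varphi\le CP$ on $K$. Therefore $V_\infty>0$ on $K\setminus A$, and $\varphi\le C\eps$ on $S$. Since $\varphi$ is continuous with zero set $A$, we obtain $S\to A$. The last assertions follow from Theorem~\ref{th:exist}(i), Theorem~\ref{th:cert}(ii) and $V(x)\le k(x,x)$.
\end{proof}

The ansatz of~\cite{source}, a sum of $d$ squares, also extends to every attractor. It suffices to replace the linear parts of the eigenfunctions by random functions and to drop the conditions at the origin.

\begin{corollary}[A sum of $d$ squares]
Let $c>r\chi$, and let $g_1,\dots,g_d$ be independent copies of a centered Gaussian element of $\cH$ with injective covariance operator. Let $h_i^*$ be the function of minimal norm with $\cD h_i^*=-\cD g_i$ on $Z$. Almost surely, $\sum_{i=1}^d(g_i+h_i^*)^2$ converges in $C^1(K)$, as $\rho\to0$, to a strict Lyapunov function for $A$ on $K$.
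\end{corollary}

\begin{proof}
We have $g_i+h_i^*=\Pi g_i\to\Pi_\infty g_i$ in $\cH$. The Lipschitz map $F=(\Pi_\infty g_i)_{i=1}^d$ satisfies $\cD F=0$ on $K$ and vanishes on $A$. We show by Bulinskaya's argument that it almost surely has no other zero in $K$.

Let $Y\subset K\setminus A$ be compact with Lebesgue measure zero. Since $V_\infty>0$ on $Y$, the vectors $F(y)$, $y\in Y$, have uniformly bounded densities. Cover $Y$ by balls with centers $y_j\in Y$ and radii $\delta_j$. If $F$ has Lipschitz constant at most $M$ and a zero in $Y$, then $|F(y_j)|\le M\delta_j$ for some $j$. This has probability at most $CM^d\sum_j\delta_j^d$, which can be made arbitrarily small. So $F$ almost surely has no zero in $Y$.

By a countable union, $F$ almost surely has no zero in $K\setminus A$ that lies on $\partial K$ or has a rational coordinate. A zero in $\Int K\setminus A$ is not an equilibrium, so $F$ would vanish on an arc of trajectory in $\Int K\setminus A$. Every such arc contains a point with a rational coordinate.
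\end{proof}

\subsection{Gaussian and polynomial kernels}

The function $\varphi$ of Theorem~\ref{th:exist} is in general not analytic, so we cannot use it directly with an analytic kernel. With $\eta>0$, an approximate eigenfunction is enough.

\begin{lemma}\label{lem:poly}
Let $\gamma>0$ satisfy $\gamma\chi<c$. Let $\omega$ be smooth and positive, and let $K_1\supset K$ be a cube centered at the origin. There are a function $\varphi$ as in Theorem~\ref{th:exist}(i) and polynomials $p_N$ of degree at most $N$, uniformly bounded on $K_1$, such that $u_N=\omega p_N$ satisfies
\[
|u_N-\varphi|+|\cD u_N|\le CN^{-\gamma}\quad\text{on }K .
\]
\end{lemma}

\begin{proof}
Choose $\kappa>\chi$ with $\kappa\gamma<c$. Choose $m$ so large that $m\kappa>c$ and $m\kappa\gamma/c\le m-1$. Apply Theorem~\ref{th:exist} with $e^{-cT}=N^{-\gamma}$. This gives $\|\varphi_T\|_{C^m}\le CN^{m-1-\gamma}$.

By the multivariate Jackson theorem~\cite{BBL02}, a $C^m$ function $v$ supported in a fixed cube can be approximated there by a polynomial of degree at most $N$ with $C^1$ error at most $CN^{1-m}\|v\|_{C^m}$. Apply this to $\varphi_T/\omega$, multiplied by a fixed cutoff equal to one on $K_1$. We get $\|\omega p_N-\varphi_T\|_{C^1(K_1)}\le CN^{-\gamma}$. Now use $0\le\varphi_T\le1$ and Theorem~\ref{th:exist}(ii).
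\end{proof}

We consider two schemes, each with a resolution parameter $N\to\infty$.

\medskip\noindent\textbf{Scheme G.} Let $K$ be any compact set and $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$ with a fixed $\sigma>0$. Given a small $\eta>0$, start with no points and repeatedly add a maximizer of $Q$ over $K$, allowing repetitions. This is a regularized form of the greedy rule of~\cite{DSW05}. Stop as soon as $\eps=\sqrt\eta$ is admissible. Put $\ell=\log(1/\eta)$ and $N=\lfloor\ell/(2\log\ell)\rfloor$.

\medskip\noindent\textbf{Scheme P.} Let $K$ be a finite union of nondegenerate boxes, and let $f$ agree near $K$ with a polynomial of degree at most $\nu$, where $\nu\ge1$. Let $\pi$ be the sum of the product Chebyshev probability measures of the boxes. Let $\cH$ consist of the polynomials of degree at most $N$, with $\|u\|_\cH^2=2^{-N}\int u^2d\pi$. In each box take the Gauss--Chebyshev grid with $(N+\nu)^d$ nodes, and let $\eta=(N+\nu)^d$. The quadrature is exact for $(\cD u)^2$, so $\eta^{-1}|Lu|^2=\int(\cD u)^2d\pi$. If $\mathbf m$ is any basis of $\cH$, then~\eqref{eq:var} gives a closed formula for $V$, and we also fix $\eps$ explicitly:
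\begin{equation}\label{eq:closed}
V=\mathbf m^\top\Big(\int\big(\cD\mathbf m\,\cD\mathbf m^\top+2^{-N}\mathbf m\mathbf m^\top\big)\,d\pi\Big)^{-1}\mathbf m,\qquad\eps=\big(2(N+\nu)\big)^{d/2}.
\end{equation}

\begin{theorem}[Gaussian and polynomial kernels]\label{th:gauss}
Scheme G stops after $O(N^d\log N)$ points, and the value $\eps$ in Scheme P is admissible. If $c>d\chi/2$, then $S\to A$ in both schemes. If in addition $K$ is regular, then
\begin{equation}\label{eq:rate}
\liminf_{N\to\infty}\frac{T_S}{\log N}\ \ge\ \frac1\chi-\frac d{2c}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Part 1 (Admissibility in Scheme P).} On each box, $\cD u$ lies in the span of $(N+\nu)^d$ orthonormal product Chebyshev polynomials, each bounded by $2^{d/2}$. Hence $|\cD u|^2\le\eps^2\int(\cD u)^2d\pi\le\eps^2\|u\|_Z^2$ on $K$.

\textbf{Part 2 (Termination of Scheme G).} Let $\omega(x)=e^{-|x|^2/2\sigma^2}$. The functions
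\[
e_\alpha=\frac{\omega\,x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,
\]
form an orthonormal basis of $\cH$~\cite{SHS06}. On $K$ they satisfy $|\cD e_\alpha|^2\le C^{|\alpha|+1}/\alpha!$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
C^N=\eta^{-o(1)},\qquad N!=\eta^{-1/2+o(1)},\qquad(3N)!=\eta^{-3/2+o(1)} .
\end{equation}
Let $\psi_x\in\cH$ represent $u\mapsto\cD u(x)$. Let $W=\operatorname{span}\{e_\alpha:|\alpha|\le3N\}$, whose dimension is $n_0=O(N^d)$. Since $\sum_{|\alpha|=j}1/\alpha!=d^j/j!$, for $x\in K$ and small $\eta$ we get
\begin{equation}\label{eq:tail}
\operatorname{dist}(\psi_x,W)^2=\sum_{|\alpha|>3N}|\cD e_\alpha(x)|^2\le\frac{C^N}{(3N)!}\le\frac\eta4 .
\end{equation}

We now use a determinant argument in the spirit of~\cite{DPW13,SKKS10}. Run the greedy rule without stopping, let $\Pi_n$ and $Q_n$ correspond to the first $n$ points, and put $q_n=\max_KQ_n^2/\eta$. By~\eqref{eq:var}, $q_n$ is nonincreasing. Fix $n$ and set $v_i=\eta^{-1/2}\Pi_n^{1/2}\psi_{z_{n+i}}$ for $1\le i\le4n_0$. Then
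\[
I+\sum_{i\le j}v_i\otimes v_i=\Pi_n^{1/2}\,\Pi_{n+j}^{-1}\,\Pi_n^{1/2}.
\]
Adding $v_{j+1}\otimes v_{j+1}$ multiplies the determinant of this operator by $1+\eta^{-1}Q_{n+j}(z_{n+j+1})^2=1+q_{n+j}$.

The operator $H=\sum_{i\le4n_0}v_i\otimes v_i$ has trace at most $4n_0q_n$. By~\eqref{eq:tail} and $\|\Pi_n\|\le1$, each $v_i$ has squared distance at most $1/4$ from the space $\Pi_n^{1/2}W$ of dimension $n_0$. So the eigenvalues of $H$ other than the $n_0$ largest have sum at most $n_0$. Apply the arithmetic--geometric mean inequality to the largest eigenvalues and $1+t\le e^t$ to the others. This yields
\[
(1+q_{n+4n_0})^{4n_0}\le\det(I+H)\le(1+4q_n)^{n_0}e^{n_0}.
\]
Since $16q^2\le(1+q)^4$ for $q\ge0$, it follows that
\[
q_{n+4n_0}^2\le\frac{5e}{16}\,q_n\le0.85\,q_n\qquad\text{whenever }q_n\ge1 .
\]
As $q_0\le C/\eta$, we reach $q_n\le1$ after $O(\log\ell)=O(\log N)$ blocks of $4n_0$ points.

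\textbf{Part 3 (Convergence).} Choose $\gamma>d/2$ with $\gamma\chi<c$. Take $u_N$ from Lemma~\ref{lem:poly}, with the above $\omega$ in Scheme G and with $\omega=1$ in Scheme P. We claim that
\begin{equation}\label{eq:claim}
\eps^2\|u_N\|_Z^2\le CN^{d-2\gamma}\log N .
\end{equation}
In Scheme P this follows from $\|u_N\|_Z^2\le C(2^{-N}+N^{-2\gamma})$.

In Scheme G, the polynomial $p_N$ is bounded on $K_1$, so its monomial coefficients are at most $C^N$. Expanding $u_N$ in the basis $e_\alpha$ gives $\|u_N\|_\cH^2\le C^NN!$. By~\eqref{eq:stirling} and Part~2,
\[
\eps^2\|u_N\|_Z^2=\eta\|u_N\|_\cH^2+|Lu_N|^2\le\eta^{1/2-o(1)}+CN^{d-2\gamma}\log N .
\]
The first term decays faster than any power of $N$, which proves~\eqref{eq:claim}.

Theorem~\ref{th:cert}(iii) and Lemma~\ref{lem:poly} now give $\varphi\le CN^{d/2-\gamma}\sqrt{\log N}$ on $S$. Hence $S\to A$. If $K$ is regular, Theorem~\ref{th:exist}(i) gives $cT_S\ge(\gamma-d/2-o(1))\log N$. Letting $\gamma\uparrow c/\chi$ proves~\eqref{eq:rate}.
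\end{proof}

\subsection{Optimality}

\begin{theorem}[Optimality]\label{th:opt}
Let $a$ be an exposed rate, with exceptional set $\Sigma$ as in Theorem~\ref{th:stab}, and let $c\notin\Sigma$.
\begin{enumerate}[(i)]
\item In the setting of Theorem~\ref{th:sob}, if $c<(r-1-d/2)a$, then $V_\infty$ vanishes at a point of $K\setminus A$.
\item In Scheme P, and in Scheme G when $f$ is real analytic in $\Int K$,
\[
\limsup_{N\to\infty}\frac{T_S}{\log N}\le\frac1a+\frac1c .
\]
For polynomial $f$, the same bound holds for $S=K\cap\{|\Phi|\le2\eps/c\}$ whenever $\eps>0$ and $\Phi$ is any vector of polynomials of degree at most $N$ with $|\cD\Phi|\le\eps$ on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x\notin A$ satisfying~\eqref{eq:ss}, and put $m=\lfloor c/a\rfloor+1$. In (i) we have $m<r-d/2$, so $\cH\subset C^m$. By Theorem~\ref{th:stab}, every element of $\mathcal E$ vanishes at $x$, and hence $V_\infty(x)=0$.

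For (ii), let $u=\langle\Phi,e\rangle$ for a unit vector $e$, so that $|\cD u|\le\eps$ on $K$. Each point of $K_0$ is the center of a cube of fixed size contained in $K$. By Bernstein's inequality, a polynomial of degree $O(N)$ that is bounded by one on such a cube has derivatives of order $j$ of size $O(N^j)$ at the center. In the polynomial case this gives $\|\cD u\|_{C^m(K_0)}\le CN^m\eps$.

In Scheme G we have $u=\Pi^{1/2}e$, so $\|u\|_\cH\le1$. Such functions extend to entire functions that are uniformly bounded on compact subsets of $\mathbb C^d$. Thus $\cD u$ is holomorphic and uniformly bounded on polydiscs of a fixed radius about the points of $K_0$. On a smaller cube of fixed size, its Taylor polynomial of degree $\lceil C\ell\rceil$ approximates it to within $\eps=e^{-\ell/2}$. Bernstein's inequality for this polynomial gives $\|\cD u\|_{C^m(K_0)}\le C\ell^m\eps$, and $\ell=N^{1+o(1)}$.

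In all cases Theorem~\ref{th:stab} yields $\|\Phi(x)\|\le N^{m+o(1)}\eps$. By~\eqref{eq:duhamel}, $s_T(x)\in S$ for some $T=(m/c+o(1))\log N$. Therefore $T_S\le\tau(x)+T$, where $\tau(x)<\infty$. Finally, $m/c\le1/a+1/c$.
\end{proof}

For a hyperbolic attracting equilibrium or periodic orbit $A\subset\Int K$ we may take $a=\chi$. Apart from countably many $c$, the threshold above which $V_\infty$ is a Lyapunov function then lies between $(r-1-d/2)\chi$ and $r\chi$. Under the hypotheses of Theorems~\ref{th:gauss} and~\ref{th:opt}(ii), every limit point of $T_S/\log N$ lies between $1/\chi-d/(2c)$ and $1/\chi+1/c$.

\section{Construction of certified Lyapunov functions}

The decrease condition in Theorem~\ref{th:cert} holds between the collocation points as well, so it needs no CPA verification. The remaining conditions below are inclusions between explicit sets.

In this section we use one of the three schemes and assume that its convergence hypotheses in Theorem~\ref{th:sob} or~\ref{th:gauss} hold for the vector field and compact set to which it is applied. The word \emph{eventually} means for all sufficiently small $\rho$ or sufficiently large $N$. Part (iv) follows the description of isolating blocks by pairs of Lyapunov functions in~\cite{WY73}.

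\begin{theorem}[Certified sets]\label{th:appl}
\leavevmode
\begin{enumerate}[(i)]
\item \emph{Trapping regions.} If $A\subset\Int K$, then eventually $S\subset\Int K$. Whenever this inclusion holds, $S$ is a forward invariant neighborhood of $A$.

\item \emph{Equilibria.} Let $f(0)=0$, let all eigenvalues of $Df(0)$ have negative real part, and let $K$ be a compact neighborhood of $0$ inside its basin. Choose a positive definite quadratic form $q$ and $\delta>0$ with $\dot q<0$ on $\{0<q\le\delta\}$. Eventually $S\subset\{q<\delta\}$, and then
\[
W=\delta^2-(\delta-q)_+^2+(V-v_0)_+^2
\]
is a strict Lyapunov function for $\{0\}$ on $K$.

\item \emph{Basins.} Let $\Omega$ and $U$ be bounded open sets with $\overline U\subset\Omega$. Let $\theta$ be smooth, positive in $\Omega$ and zero on $\partial\Omega$. Let $\mathcal R$ be the set of points of $\Omega\setminus U$ whose trajectories enter $U$ before leaving $\Omega$. Apply the scheme to the field $-\theta f$ on $K=\overline\Omega\setminus U$. Then
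\[
K\setminus S\subset\mathcal R,\qquad\nabla(1/V)\cdot f<0\ \text{ on }K\setminus S,
\]
and every compact subset of $\mathcal R$ is eventually contained in $K\setminus S$. If $\partial U\subset\mathcal R$, then $K$ is regular.

\item \emph{Isolating blocks.} Suppose that the largest invariant subset $\Lambda$ of $K$ lies in $\Int K$. Let $S_+$ and $S_-$ be the sets obtained for $f$ and $-f$. Eventually $S_+\cap S_-\subset\Int K$. This set is then an isolating block for $\Lambda$: it is a neighborhood of $\Lambda$, and each of its boundary points leaves it immediately in forward or in backward time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first claim follows from $S\to A$. If $S\subset\Int K$, then $V=v_0$ and $\dot V<0$ on $\partial S$, so no trajectory leaves $S$. On $A$ we have $V\le v_0/4$ by Theorem~\ref{th:cert}(ii).

(ii) Here $A=\{0\}\subset S$. So $W(0)=0$, and $W>0$ elsewhere. We have
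\[
\dot W=2(\delta-q)_+\,\dot q+2(V-v_0)_+\,\dot V .
\]
Both terms are nonpositive on $K$. The first is negative where $0<q<\delta$, and the second is negative on $K\setminus S$. These two sets cover $K\setminus\{0\}$.

(iii) The points of $\partial\Omega$ are equilibria of $-\theta f$. A backward trajectory of $-\theta f$ in $\Omega$ stays in $\Omega$, and it traces the forward trajectory of $f$ for as long as the latter remains in $\Omega$. It therefore leaves $K$ exactly when it starts in $\mathcal R$. The attractor of $-\theta f$ relative to $K$ is thus $K\setminus\mathcal R$. The inclusions now follow from $A\subset S$ and $S\to A$. Theorem~\ref{th:cert}(i) gives $\theta\,\nabla V\cdot f\ge cV>0$ on $K\setminus S$. Finally $\{\tau=0\}\subset\partial U$, which gives the claim on regularity.

(iv) The set $\Lambda$ is the intersection of the two relative attractors. By compactness, $S_+\cap S_-$ eventually lies in any given neighborhood of $\Lambda$. It contains $\Lambda$ in its interior, as in (i). At a boundary point, one of the two variances equals its level $v_0$. By Theorem~\ref{th:cert}(i), that variance strictly increases in one direction of time.
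\end{proof}

\begin{remark}[Unknown basins]
In (iii), let $U$ be a small neighborhood of a stable equilibrium that is known to lie in its basin. Then $U\cup(K\setminus S)$ is a certified subset of the basin. The domain $\Omega$ may contain other attractors, saddles or chaotic sets. If $\Omega$ contains the basin, the certified sets exhaust it.
\end{remark}

\section{Examples}

The examples below are applications of the theorems. We report no numerical experiments.

\subsection{Example 1: a resonant equilibrium}
Consider the following variant of the first example of~\cite{source}:
\[
\dot x_1=-2x_1,\qquad\dot x_2=-4x_2+x_1^2 .
\]
There is no $C^2$ eigenfunction with eigenvalue $-4$ and linear part $x_2$, since the coefficient $\alpha$ of $x_1^2$ would have to satisfy $1-4\alpha=-4\alpha$. The origin is globally asymptotically stable, and $\chi=4$. For every $c>4$ and every box around the origin, Scheme G and Theorem~\ref{th:appl}(ii) eventually give a strict Lyapunov function for the origin on the whole box.

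\subsection{Example 2: the Duffing oscillator}
Let $\dot x_1=x_2$ and $\dot x_2=-\delta x_2-\alpha x_1-\beta x_1^3$ with $\delta,\beta>0$. In the underdamped case $\delta^2<4\alpha$, the eigenvalues are complex, a case left open in~\cite{source}. Here $\chi=\delta/2$, so Schemes G and P converge for every $c>\delta/2$. For $\alpha=0$ the origin is globally asymptotically stable but not hyperbolic, and they converge for $c>\delta$. For $\alpha<0$ there are two stable equilibria, and Theorem~\ref{th:appl}(iii) applies to either of them on a box that contains both.

\subsection{Example 3: the Lorenz system}
Take the classical parameters $10$, $28$ and $8/3$, and let $K$ be a box that contains the global attractor in its interior. Put $M=\max_K\|Df\|$ and $c=3M$. For all large $N$, formula~\eqref{eq:closed} gives a sum of squares of degree at most $2N$ whose sublevel set
\[
S=\{x\in K:\ V(x)\le32(N+2)^3/c^2\}
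\]
is a forward invariant neighborhood of the global attractor. By~\eqref{eq:rate}, $T_S\ge(1/(2M)-o(1))\log N$. Since $\operatorname{div}f=-41/3$, we have $\operatorname{vol}A_T\le e^{-41T/3}\operatorname{vol}K$. Hence $\operatorname{vol}S\le N^{-41/(6M)+o(1)}$.

\section{Conclusion}

The collocation matrix of the Koopman eigenvalue equation determines both a Lyapunov function and its certificate. They are the power functions of point evaluation and of the residual. For a sufficiently negative eigenvalue, the certified set converges to the relative attractor of any smooth system. The same construction gives inner approximations of basins and isolating blocks.

The method has limitations. The number of points grows exponentially with the dimension. Scheme G requires a global maximization of $Q$, and its regularization parameter is of size $e^{-(2+o(1))N\log N}$, so high resolution needs extended precision. No decrease of $V$ is claimed inside $S$. The relative attractor also includes unstable manifolds and connecting orbits, which a single power function does not separate.

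Three questions remain open: whether the condition $c>d\chi/2$ can be weakened, what the exact constant in the horizon is, and how noise in the values $f(z_j)$ should enter the certificate.

\end{document}
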